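\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{indentfirst}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem*{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ir}{[t_0,\vartheta_0]\times \mathbb{R}^n}
\newcommand{\iro}{(t_0,\vartheta_0)\times \mathbb{R}^n}
\newcommand{\Dm}{D^-_{\rm D}\varphi}
\newcommand{\Dp}{D^+_{\rm D}\varphi}

\begin{document}
\title{A Short Proof of Averboukh's Description of the Set of Values of Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu.V.~Averboukh characterized the locally Lipschitz functions that are values of zero-sum differential games with terminal payoff, under the usual compactness, Lipschitz and linear growth assumptions on the game. We give a short proof of his theorem. The game is written down directly from the partially defined Hamiltonian, so neither an extension theorem nor a representation theorem for Hamiltonians is needed.
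\end{abstract}

\section{Introduction}
This paper concerns an inverse problem for zero-sum differential games with terminal payoff. In the feedback formalization of N.N.~Krasovskii and A.I.~Subbotin \cite{KS} such a game has a value, which is the unique minimax solution of a Hamilton--Jacobi equation with a terminal condition \cite{Subbotin}. The inverse problem is to decide whether a given function $\varphi$ is the value of any game at all.

Yu.V.~Averboukh solved this problem in \cite{Av}; see also \cite{AvJ}. The derivatives of $\varphi$ prescribe the Hamiltonian on a certain set, and his criterion is stated in terms of this partial Hamiltonian $h$. Almost all the work in \cite{Av} goes into producing a game from $h$, which takes three steps. First, $h$ is extended to all positions and all unit vectors, by applying the method of E.J.~McShane \cite{McShane} inductively over the cubes of a lattice. Next, it is extended by homogeneity and its Lipschitz constant is estimated again. Finally, the extension is written as a fourfold max--min, following L.C.~Evans and P.E.~Souganidis \cite{ES}.

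We replace these three steps by one explicit game. The maximizing player names a point of the graph of the normalized function $h$, and this point determines a half-space of velocities. The minimizing player names a velocity in a ball, and the system moves with its projection onto the half-space. A remote point of the graph gives a half-space containing the whole ball, so the graph can be made into a compact control set by closing it and adding one point. Only the explicit dynamics has to be checked for regularity, and the Hamiltonian is computed by exhibiting one move for each player.

The ingredients have precedents. Describing a Hamiltonian by intersections of a ball with half-spaces goes back to the unification of differential games by N.N.~Krasovskii \cite{Kr}; see also \cite{Subbotin} and the general form in \cite[Theorem~3.10]{AGH}. There the Hamiltonian is known everywhere, and the choices of one player depend on the move of the other. The level of our half-space is a variant of McShane's cone \cite{McShane}, which is also used in \cite{Av}. Parametrizing moving convex sets by a fixed control set is a standard device; for convex Hamiltonians see \cite{Rampazzo}. A player who chooses among data points appears in \cite{DDH}, where sampled velocities are used to bound an unknown Hamiltonian. Our contribution is a combination of these ideas that reproduces $h$ exactly without extending it first. Apart from Carath\'eodory's theorem, the proof relies only on the classical facts (A) and (B) of Section~\ref{s_prelim}, which \cite{Av} also takes as known.

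\section{Preliminaries}\label{s_prelim}
The setting and the notation are those of \cite{Av}. A game is given by a system
$$\dot{x}=f(t,x,u,v),\quad t\in[t_0,\vartheta_0],\quad x\in\R^n,\quad u\in P,\quad v\in Q,$$
and a payoff $\sigma(x(\vartheta_0))$. Player $U$ chooses $u$ and minimizes, while player $V$ chooses $v$ and maximizes. The sets $P$ and $Q$ belong to the class $\mathrm{COMP}$ of nonempty compact subsets of finite-dimensional spaces. We write $f\in\mathrm{DYN}(P,Q)$ if
\begin{itemize}
\item[F1.] $f$ is jointly continuous;
\item[F2.] on each bounded subset of $\R^n$, $f$ is Lipschitz in $x$, uniformly in $(t,u,v)$;
\item[F3.] $\|f(t,x,u,v)\|\leq\Lambda_f(1+\|x\|)$ for some constant $\Lambda_f>0$.
\end{itemize}
We write $\sigma\in\mathrm{TP}$ if $\sigma$ is locally Lipschitz and $|\sigma(x)|/(1+\|x\|)$ is bounded.

When $U$ uses counter-strategies and $V$ uses feedback strategies, the value is denoted by $Val^f$. With the opposite arrangement it is denoted by $Val^s$. The respective Hamiltonians are
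\begin{align*}
H^{(-)}(t,x,s)&\triangleq\max_{v\in Q}\min_{u\in P}\langle s,f(t,x,u,v)\rangle,\\
H^{(+)}(t,x,s)&\triangleq\min_{u\in P}\max_{v\in Q}\langle s,f(t,x,u,v)\rangle.
\end{align*}
Under the Isaacs condition $H^{(-)}=H^{(+)}$ the game also has a value $Val$ in feedback strategies.

Let $\varphi:\ir\to\R$ be locally Lipschitz, and let $J\subset\iro$ be the set where it is differentiable. By Rademacher's theorem $J$ has full measure. For $(t,x)\in\iro$, the Dini subdifferential $\Dm(t,x)$ consists of the pairs $(a,s)\in\R\times\R^n$ such that
$$a\tau+\langle s,w\rangle\leq\liminf_{\alpha\downarrow0}\frac{\varphi(t+\alpha\tau,x+\alpha w)-\varphi(t,x)}{\alpha}\quad\forall(\tau,w)\in\R\times\R^n.$$
The Dini superdifferential is $\Dp(t,x)\triangleq-D^-_{\rm D}(-\varphi)(t,x)$. We use two classical facts.

\begin{itemize}
\item[(A)] (See \cite{KS}, \cite{Subbotin}.) Let $P,Q\in\mathrm{COMP}$, $f\in\mathrm{DYN}(P,Q)$, $\sigma\in\mathrm{TP}$ and $H=H^{(-)}$. A locally Lipschitz function $\varphi$ equals $Val^f$ if and only if $\varphi(\vartheta_0,\cdot)=\sigma$ and, for all $(t,x)\in\iro$,
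\begin{equation}\label{minimax}
\begin{aligned}
a+H(t,x,s)&\leq0\quad\forall(a,s)\in\Dm(t,x),\\
a+H(t,x,s)&\geq0\quad\forall(a,s)\in\Dp(t,x).
\end{aligned}
\end{equation}
The same is true of $Val^s$ with $H=H^{(+)}$, and of $Val$ under the Isaacs condition.
\item[(B)] (See \cite[Theorem~2.5.1]{Clarke}, \cite{DR}.) At a point of $J$, each Dini differential consists of the single pair $(\partial_t\varphi,\nabla\varphi)$. At any $(t,x)\in\iro$, both lie in the Clarke subdifferential, which is the convex hull of all limits of $(\partial_t\varphi,\nabla\varphi)(t_i,x_i)$ with $J\ni(t_i,x_i)\to(t,x)$.
\end{itemize}

Let $\Omega$ be the class of even subadditive functions $\omega:\R\to[0,\infty)$ that tend to $0$ at $0$. Such a function vanishes at $0$ and is continuous, since $\omega(0)\leq2\omega(\delta)$ and $|\omega(\delta)-\omega(\delta')|\leq\omega(\delta-\delta')$. Let $S^{(n-1)}$ be the unit sphere of $\R^n$. We call a real function $g$ on a set $M\subset\ir\times S^{(n-1)}$ \emph{admissible} if there is $\Gamma>0$ such that
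\begin{itemize}
\item[H1.] $|g(t,x,s)|\leq\Gamma(1+\|x\|)$ on $M$;
\item[H2.] for each bounded $A\subset\R^n$ there are $L_A>0$ and $\omega_A\in\Omega$ with
\begin{multline*}
|g(t',x',s')-g(t'',x'',s'')|\leq\omega_A(t'-t'')+L_A\|x'-x''\|\\
+\Gamma(1+\min\{\|x'\|,\|x''\|\})\|s'-s''\|
\end{multline*}
whenever both triples lie in $M$ and $x',x''\in A$.
\end{itemize}

The Hamiltonians $H^{(\pm)}$ of a game are continuous and positively homogeneous in $s$, and their restrictions to $\ir\times S^{(n-1)}$ are admissible. To see the last point, note that for unit vectors $s',s''$ and two values $f',f''$ of $f$ with the same $(u,v)$,
$$|\langle s',f'\rangle-\langle s'',f''\rangle|\leq\|f'-f''\|+\min\{\|f'\|,\|f''\|\}\|s'-s''\|.$$
Bounds uniform in $(u,v)$ pass to maxima and minima. So one can take $\Gamma=\Lambda_f$, the constant $L_A$ from F2, and for $\omega_A$ the modulus of continuity of $f$ in $t$ on $[t_0,\vartheta_0]\times\overline{A}\times P\times Q$.

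\section{Main Result}
Let $\mathrm{VALF}$, $\mathrm{VALS}$ and $\mathrm{VALI}$ be the sets of all functions $Val^f$, $Val^s$ and $Val$ obtained from $P,Q\in\mathrm{COMP}$, $f\in\mathrm{DYN}(P,Q)$ and $\sigma\in\mathrm{TP}$. In the last case the Isaacs condition is required. Let $\mathrm{Lip}_B$ consist of the locally Lipschitz $\varphi:\ir\to\R$ with $\varphi(\vartheta_0,\cdot)\in\mathrm{TP}$.

Fix $\varphi\in\mathrm{Lip}_B$. At a point $(t,x)\in J$ put
\begin{equation}\label{h_J}
E_1(t,x)\triangleq\{\nabla\varphi(t,x)\},\qquad h(t,x,\nabla\varphi(t,x))\triangleq-\partial_t\varphi(t,x).
\end{equation}
At any other point of $\ir$, let $E_1(t,x)$ be the set of limits of $\nabla\varphi(t_i,x_i)$ with $J\ni(t_i,x_i)\to(t,x)$. The first condition allows $h$ to be defined at these limits.
\begin{itemize}
\item[(E1)] If $(t,x)\notin J$ and $s\in E_1(t,x)$, then the limit
\begin{equation}\label{h_lim}
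h(t,x,s)\triangleq-\lim_{i\to\infty}\partial_t\varphi(t_i,x_i)
\end{equation}
exists and is the same for all sequences $J\ni(t_i,x_i)\to(t,x)$ with $\nabla\varphi(t_i,x_i)\to s$.
\end{itemize}
For $t_0<t<\vartheta_0$ put
$$E(t,x)\triangleq E_1(t,x)\cup\{s:\ (a,s)\in\Dm(t,x)\cup\Dp(t,x)\text{ for some }a\},$$
and for $t\in\{t_0,\vartheta_0\}$ put $E(t,x)\triangleq E_1(t,x)$. Define
\begin{gather*}
\mathbb{E}_1\triangleq\{(t,x,s):s\in E_1(t,x)\},\qquad\mathbb{E}\triangleq\{(t,x,s):s\in E(t,x)\},\\
\mathbb{E}^\natural\triangleq\{(t,x,s/\|s\|):(t,x,s)\in\mathbb{E},\ s\neq0\}.
\end{gather*}
The other conditions concern an extension of $h$ from $\mathbb{E}_1$ to $\mathbb{E}$.
\begin{itemize}
\item[(E2)] Let $(t,x)\in(\iro)\setminus J$, let $s_1,\dots,s_{n+2}\in E_1(t,x)$, and let $\lambda_1,\dots,\lambda_{n+2}\geq0$ have sum $1$. Put
\begin{equation}\label{comb}
(a,s)=\sum_{k=1}^{n+2}\lambda_k\bigl(-h(t,x,s_k),s_k\bigr).
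\end{equation}
If $(a,s)\in\Dm(t,x)$, then $h(t,x,s)\leq\sum_k\lambda_kh(t,x,s_k)$. If $(a,s)\in\Dp(t,x)$, then $h(t,x,s)\geq\sum_k\lambda_kh(t,x,s_k)$.
\item[(E3)] We have $h(t,x,0)=0$ whenever $0\in E(t,x)$, and $\|s_2\|h(t,x,s_1)=\|s_1\|h(t,x,s_2)$ whenever $s_1,s_2\in E(t,x)$ and $\langle s_1,s_2\rangle=\|s_1\|\|s_2\|$.
\item[(E4)] The function $h^\natural(t,x,s/\|s\|)\triangleq h(t,x,s)/\|s\|$, which is well defined on $\mathbb{E}^\natural$ by (E3), is admissible.
\end{itemize}

\begin{Th}[Averboukh \cite{Av}]
Let $\varphi\in\mathrm{Lip}_B$. Then $\varphi\in\mathrm{VALF}$ if and only if {\rm(E1)} is satisfied and the function $h$ given by \eqref{h_J} and \eqref{h_lim} has an extension to $\mathbb{E}$ satisfying {\rm(E2)--(E4)}.
\end{Th}

In \cite{Av} the growth bound of (E4) is printed without the absolute value, but the proof there uses the two-sided bound H1 (see condition (G5) of that paper). The second example below shows that the two-sided reading is the only correct one.

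Our game also yields the two statements of \cite{Av} that compare the classes of strategies.

\begin{coll}\label{c_eq}
$\mathrm{VALF}=\mathrm{VALS}$.
\end{coll}
\begin{coll}\label{c_one}
In dimension $n=1$ both sets are equal to $\mathrm{VALI}$.
\end{coll}

The game is built in Section~\ref{s_game}, and the theorem and the corollaries are deduced in Section~\ref{s_proof}. The examples are not used in the proofs.

\section{Examples}
In both examples $n=1$ and $[t_0,\vartheta_0]=[0,1]$.

\textit{First example (a corner).} Let $\varphi(t,x)=|x|+\kappa(1-t)$ with $\kappa\in\R$. Condition (E1) holds, and $h=\kappa$ on $\mathbb{E}_1$. For $0<t<1$ we have $E_1(t,0)=\{-1,1\}$, $\Dm(t,0)=\{-\kappa\}\times[-1,1]$ and $\Dp(t,0)=\varnothing$. The only extension satisfying (E3) is $h(t,0,s)=\kappa|s|$. It satisfies (E4), because $h^\natural\equiv\kappa$. Condition (E2) reads $\kappa|s|\leq\kappa$ for $|s|\leq1$. Hence $\varphi\in\mathrm{VALF}$ exactly when $\kappa\geq0$.

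\textit{Second example (the growth bound).} Let $\varphi(t,x)=x-(1-t)e^{-x}$. This function is smooth, belongs to $\mathrm{Lip}_B$ and has $\nabla\varphi>0$. Thus $\mathbb{E}=\mathbb{E}_1$, conditions (E1)--(E3) hold, and
$$h^\natural(t,x,1)=-\frac{1}{e^x+1-t}.$$
The function $h^\natural$ is smooth and negative, so it satisfies H2 and the upper bound in H1. However, any game with value $\varphi$ would have $H^{(-)}(1,x,1)=-e^{-x}$, by (A) and continuity. This contradicts F3, so $\varphi\notin\mathrm{VALF}$.

\section{Construction of a Game from a Partial Hamiltonian}\label{s_game}
\begin{Lm}\label{l_game}
Let $g$ be an admissible function on an arbitrary set $M\subset\ir\times S^{(n-1)}$. Then there are $P,Q\in\mathrm{COMP}$ and $f\in\mathrm{DYN}(P,Q)$ such that $H^{(-)}=g$ on $M$.
\end{Lm}
\begin{proof}
Write $\rho(x)\triangleq\Gamma(1+\|x\|)$ and $r_+\triangleq\max\{r,0\}$. For $k=0,1,\dots$ let $\omega_k$ and $L_k$ be given by H2 for the ball $\{\|x\|<k+2\}$. We may assume that $L_0\geq3\Gamma$.

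\textit{The game.} Let $G\subset\R^{2n+2}$ be the closure of the graph of $g$. Its points $v=(\tau,y,\xi,c)$ satisfy $\tau\in[t_0,\vartheta_0]$, $\|\xi\|=1$ and $|c|\leq\rho(y)$. Put
$$P\triangleq\{u\in\R^n:\|u\|\leq5\},\qquad Q\triangleq G\cup\{\infty\}.$$
Stereographic projection identifies $Q$ with a closed subset of the unit sphere of $\R^{2n+3}$, so $Q\in\mathrm{COMP}$. For $v=(\tau,y,\xi,c)\in G$ define
\begin{align}
b(t,x,v)&\triangleq c-\sum_{k=0}^\infty(1+\|x\|-k)_+\bigl[\omega_k(t-\tau)+L_k\|x-y\|\bigr],\label{b_def}\\
f(t,x,u,v)&\triangleq\rho(x)u+\bigl(b(t,x,v)-\rho(x)\langle\xi,u\rangle\bigr)_+\,\xi,\label{f_def}
\end{align}
and let $f(t,x,u,\infty)\triangleq\rho(x)u$. Formula \eqref{f_def} is the projection of $\rho(x)u$ onto the half-space $\{z:\langle\xi,z\rangle\geq b(t,x,v)\}$. For $x$ in a bounded set the sum in \eqref{b_def} is finite, so $b$ is continuous.

\textit{Two bounds for $b$.} We have $c\leq\rho(y)\leq\rho(x)(1+\|x-y\|)$, and the term $k=0$ of the sum is at least $3\rho(x)\|x-y\|$. Therefore
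\begin{equation}\label{b_far}
b(t,x,v)\leq\rho(x)(1-2\|x-y\|).
\end{equation}
Moreover,
\begin{equation}\label{b_near}
b(t,x,v)\leq g(t,x,s)+\rho(x)\|\xi-s\|\qquad\forall(t,x,s)\in M,\ \ \forall v\in G.
\end{equation}
By continuity in $v$, it is enough to check this when $(\tau,y,\xi)\in M$ and $c=g(\tau,y,\xi)$. If $\|x-y\|\geq1$, then \eqref{b_far} and H1 give $b(t,x,v)\leq-\rho(x)\leq g(t,x,s)$. If $\|x-y\|<1$, keep only the term $k=\lfloor\|x\|\rfloor$ of the sum. Its weight is at least $1$ and $\|x\|,\|y\|<k+2$, so \eqref{b_near} follows from H2.

\textit{Conditions} F1--F3. By \eqref{b_far} we have $b\leq\rho(x)$, whence $\|f\|\leq11\rho(x)$. This is F3. If $\|x-y\|\geq3$, then \eqref{b_far} gives $b\leq-5\rho(x)$, whence $f=\rho(x)u$. Thus for $\|x\|\leq R$ we have $f=\rho(x)u$ for all $v\in Q$ outside the compact set $G_R\triangleq\{v\in G:\|y\|\leq R+3\}$. So $f$ is continuous at the points with $v=\infty$, and it is continuous elsewhere by \eqref{f_def}. This is F1. For $\|x\|\leq R$ and $v\in G_R$, the sum in \eqref{b_def} consists of finitely many products whose factors are bounded and Lipschitz in $x$, uniformly in $(t,v)$. Together with \eqref{f_def} this gives F2.

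\textit{The Hamiltonian.} Fix $(t,x,s)\in M$ and abbreviate $g=g(t,x,s)$, $\rho=\rho(x)$. If $V$ chooses $v=(t,x,s,g)$, then $b=g$, and for every $u\in P$
$$\langle s,f\rangle=\max\{\rho\langle s,u\rangle,g\}\geq g.$$
Hence $H^{(-)}(t,x,s)\geq g$.

Now let $V$ choose any $v=(\tau,y,\xi,c)\in G$. Put $d=\|\xi-s\|$ and $e=(\xi-s)/d$, with $e=0$ if $d=0$. Since $\xi$ and $s$ are unit vectors, $\langle\xi,e\rangle=d/2$ and $\langle s,e\rangle=-d/2$. Let $U$ reply with
$$u=\frac{g}{\rho}\,s+4e,$$
which lies in $P$ because $|g|\leq\rho$. By \eqref{b_near},
$$\rho\langle\xi,u\rangle=g+g\langle\xi-s,s\rangle+2\rho d\geq g+\rho d\geq b(t,x,v).$$
Therefore $f=\rho u$, and $\langle s,f\rangle=g-2\rho d\leq g$. Against $v=\infty$, the reply $u=-s$ gives $\langle s,f\rangle=-\rho\leq g$. Hence $H^{(-)}(t,x,s)\leq g$.
\end{proof}

\section{Proofs of the Theorem and the Corollaries}\label{s_proof}
It remains to match (E2) with the minimax inequalities. This step is the same as in \cite{Av}; we state it once for both directions.

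\begin{Lm}\label{l_E2}
Let $\varphi\in\mathrm{Lip}_B$ satisfy {\rm(E1)}, and let $H:\ir\times\R^n\to\R$ agree with $h$ on $\mathbb{E}_1$. Then the restriction of $H$ to $\mathbb{E}$ satisfies {\rm(E2)} if and only if \eqref{minimax} holds on $\iro$.
\end{Lm}
\begin{proof}
On $J$ the inequalities \eqref{minimax} hold by (B) and \eqref{h_J}. Let $(t,x)\in(\iro)\setminus J$. By \eqref{h_lim}, the limits in (B) are the pairs $(-h(t,x,s),s)$ with $s\in E_1(t,x)$. Carath\'eodory's theorem in $\R^{n+1}$ then shows that every $(a,s)\in\Dm(t,x)\cup\Dp(t,x)$ has the form \eqref{comb}. In every such representation $\sum_k\lambda_kh(t,x,s_k)=-a$. So the inequalities of (E2) at $(t,x)$ are exactly \eqref{minimax}.
\end{proof}

\begin{proof}[Proof of the Theorem]
\textit{Necessity.} Let $\varphi=Val^f$ for some game, and let $H=H^{(-)}$. By (A), the inequalities \eqref{minimax} hold. In particular $-\partial_t\varphi=H(t,x,\nabla\varphi)$ on $J$. Since $H$ is continuous, (E1) holds and $h=H$ on $\mathbb{E}_1$. Extend $h$ by putting $h\triangleq H$ on $\mathbb{E}$. Then (E2) follows from Lemma~\ref{l_E2}. The homogeneity of $H$ gives (E3) and shows that $h^\natural=H$ on $\mathbb{E}^\natural$. As $H$ is admissible on $\ir\times S^{(n-1)}$, (E4) follows.

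\textit{Sufficiency.} By (E4), Lemma~\ref{l_game} applies to $M=\mathbb{E}^\natural$ and $g=h^\natural$. It gives $P$, $Q$ and $f$ with $H^{(-)}=h^\natural$ on $\mathbb{E}^\natural$. By homogeneity and (E3), $H^{(-)}=h$ on $\mathbb{E}$. By (E2) and Lemma~\ref{l_E2}, the inequalities \eqref{minimax} hold with $H=H^{(-)}$. Take $\sigma\triangleq\varphi(\vartheta_0,\cdot)\in\mathrm{TP}$. Then $\varphi=Val^f$ by (A).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_eq}]
Values are locally Lipschitz, so by (A) a value depends only on the payoff and the Hamiltonian. Take $M=\ir\times S^{(n-1)}$. Lemma~\ref{l_game} with $g=H^{(+)}$ shows that the min--max Hamiltonian of any game is the max--min Hamiltonian of another game. Thus $\mathrm{VALS}\subset\mathrm{VALF}$. With $g(t,x,s)=-H^{(-)}(t,x,-s)$, the lemma gives $P'$, $Q'$ and $f'$ such that
$$H^{(-)}(t,x,s)=\min_{v\in Q'}\max_{u\in P'}\langle s,f'(t,x,u,v)\rangle.$$
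Giving $Q'$ to the minimizer and $P'$ to the maximizer, we obtain $\mathrm{VALF}\subset\mathrm{VALS}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c_one}]
By (A), $\mathrm{VALI}\subset\mathrm{VALF}$. For the converse it suffices to show that, for $n=1$ and $M=[t_0,\vartheta_0]\times\R\times\{-1,1\}$, the game of Lemma~\ref{l_game} satisfies the Isaacs condition. Fix $(t,x,s)\in M$ and let $U$ choose $u=-s$ in advance. If $\xi=s$, then $\langle s,f\rangle=\max\{-\rho,b\}\leq g$ by \eqref{b_near}. If $\xi=-s$, then $b\leq\rho=\rho\langle\xi,u\rangle$ by \eqref{b_far}, so $\langle s,f\rangle=-\rho\leq g$. For $v=\infty$ we again have $\langle s,f\rangle=-\rho$. Hence $H^{(+)}\leq g=H^{(-)}$ on $M$. The reverse inequality always holds, and homogeneity extends the equality to all $s\in\R$.
\end{proof}

\end{document}
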